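\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[onehalfspacing]{setspace}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{array}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\hypersetup{citecolor=blue,linkcolor=blue}

\newcommand{\gap}{\mathrm{gap}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{No-Swap-Regret Learning with Undominated Mixed Strategies Is as Hard as Finding a Nash Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a finite game, a player can make her swap regret small, against any opponent, in polynomial time and without using a dominated pure strategy. This paper asks for the same guarantee from a player whose \emph{mixed} strategy is undominated in every period. Such a learning rule always exists. It can be computed in polynomial time for all games if and only if Nash equilibria of two-player games can. Two further results need no complexity assumption. After arbitrarily small side bets are added to a finite symmetric two-player game, every symmetric play with undominated mixed strategies and sufficiently small swap regret is an approximate Nash equilibrium in most periods. And ruling out dominated mixed strategies raises the worst-case number of periods needed for average swap regret $1/3$ from polylogarithmic to nearly linear in the number of pure strategies.
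\end{abstract}

\section{Introduction}

A leading argument for correlated equilibrium \citep{aumann1974} is that it can be learned quickly. It suffices that each player keep her swap regret small: in hindsight, she should gain little by systematically replacing some pure strategies with others. (See \citealp{fostervohra1997} and \citealp{hartmascolell2000}.) This can be guaranteed in polynomial time \citep{blummansour2007}, whereas finding a Nash equilibrium is PPAD-complete \citep{dgp2009,cdt2009}. The argument also appears to respect Bayesian rationality. Each pure strategy that is played can be taken to be a best response to a forecast, and suitable forecasts can be produced efficiently \citep{noarov2023}.

Those forecasts, however, are drawn at random. The player therefore uses a lottery over best responses to different beliefs, and such a lottery can be strictly dominated. Whether she is rational depends on whether she is regarded as choosing the lottery or its realization.

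\citet{ef2026} study this distinction, partly in order to treat rationalizability and equilibrium with the same model of choice. They prove that, in compact and continuous games, if iterated elimination of pure strategies terminates, then iterated elimination of mixed strategies terminates at most one round later. Counted in rounds, the distinction is small. We ask whether it is also small for the foundations of equilibrium. Can a player who never chooses a dominated mixed strategy still learn to have no swap regret? If she can, what does it cost her, and what does she learn?

We show that she can, and that her problem is then as hard as finding a Nash equilibrium. There is a polynomial-time procedure that guarantees small swap regret with undominated mixed strategies in all finite games if and only if there is a polynomial-time algorithm for two-player Nash equilibrium. (See Theorem \ref{thm:main}.) The equivalence persists if the mixed strategies need only be approximately undominated, and only in an arbitrarily small fixed fraction of the periods. It also identifies what the one extra round of elimination does. Against an opponent who uses iteratively undominated strategies, learning is easy with the mixtures that the pure procedure leaves, and is as hard as Nash equilibrium with those that the mixed procedure leaves. (See Corollary \ref{cor:iterated}.)

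The proof rests on the fact that an undominated mixed strategy is a best response to a \emph{single} belief. Given a target game, we attach to each pure strategy a small bet on one number, the opponent's payoff. All the bets in the support of an undominated mixture must then reflect the same belief. If the opponent best responds and that belief is not close to a best response, the bets are too low on average, and the player regrets not having raised them. So small regret makes her strategy and her belief an approximate Nash equilibrium.

Two further theorems are unconditional. The first concerns what is learned. Once similar bets are added to a finite symmetric two-player game, symmetric play with undominated mixed strategies and sufficiently small swap regret is an approximate Nash equilibrium in most periods, whatever rule generated it. (See Theorem \ref{thm:selfplay}.) The second concerns speed. With $n$ pure strategies and payoffs in $[0,1]$, any fixed level of average swap regret can be reached in $(\log n)^{O(1)}$ periods \citep{dagan2024,peng2024}. With undominated mixed strategies, level $1/3$ takes $n^{1-o(1)}$ periods in the worst case, however much computation is allowed, and the exponent is tight. (See Theorem \ref{thm:periods}.)

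The closest earlier work is on deterministic calibration. \citet{kakadefoster2008} and \citet{fosterhart2018} obtain Nash play from approximate best responses to deterministic forecasts that satisfy a smoothed form of calibration. \citet{fosterhart2021} classify calibration procedures according to whether they use a minimax theorem or a fixed-point theorem. \citet{hazankakade2012} reduce Nash equilibrium to weak calibration. Their reduction requires a forecaster that is calibrated on a fine triangulation of the whole belief simplex, which involves exponentially many tests. Here the only performance requirement is small swap regret in an explicitly given finite game. That requirement is easy to meet by itself, and all the difficulty comes from strict dominance. Other sources are credited where they are used.

\section{Setup and definitions}

For a finite set $\Omega$, let $\Delta(\Omega)$ be the set of probability distributions on $\Omega$. We identify an element of $\Omega$ with the point mass on it, and extend payoffs to mixed strategies by taking expectations.

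\paragraph{Game} A game $G=(S_i,u_i: i=1,2)$ has finite strategy sets and payoffs in $[0,1]$. Player 1 is the learner, and $n=|S_1|$. (If she has several opponents, $S_2$ can be read as the set of their strategy profiles.) The \textbf{Nash gap} of $(\sigma,\tau)\in\Delta(S_1)\times\Delta(S_2)$ is the most that either player gains by deviating:
\[
\gap_G(\sigma,\tau)=\max\Big\{\max_{s_1}u_1(s_1,\tau)-u_1(\sigma,\tau),\ \max_{s_2}u_2(\sigma,s_2)-u_2(\sigma,\tau)\Big\}.
\]

\paragraph{Dominance} We measure how badly a mixed strategy is dominated.

\begin{definition}
The \textbf{dominance margin} of $\sigma\in\Delta(S_1)$ is
\[
D(\sigma)=\max_{\rho\in\Delta(S_1)}\ \min_{s_2\in S_2}\,\big[u_1(\rho,s_2)-u_1(\sigma,s_2)\big]\ \ge 0.
\]
The strategy is \textbf{undominated} if $D(\sigma)=0$, and \textbf{$\delta$-undominated} if $D(\sigma)\le\delta$.
\end{definition}

\noindent By the minimax theorem, as in \citet{pearce1984},
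\begin{equation}\label{eq:witness}
D(\sigma)=\min_{\beta\in\Delta(S_2)}\Big[\max_{s_1\in S_1}u_1(s_1,\beta)-u_1(\sigma,\beta)\Big].
\end{equation}
Call a minimizer $\beta$ a \textbf{witness} for $\sigma$. The margin and a witness can be found by linear programming. By \eqref{eq:witness}, $\sigma$ is undominated exactly when all pure strategies in its support are best responses to one belief.

Write $S_i^\ell$ and $\Sigma_i^\ell$ for what remains after $\ell$ rounds of eliminating strictly dominated pure and mixed strategies, respectively, and $S_i^\infty$ and $\Sigma_i^\infty$ for the limits. \citet[Proposition 1$^*$]{ef2026} show that $\Sigma_1^\ell\subseteq\Delta(S_1^\ell)$, and that $\Sigma_1^{\ell+1}$ consists of those $\sigma\in\Sigma_1^\ell$ for which no $\rho\in\Delta(S_1^\ell)$ does strictly better against every $s_2\in S_2^\ell$.

\paragraph{Regret} A \textbf{swap} is a map $\phi:S_1\to S_1$. Its gain at $(\sigma,\tau)$ is
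\[
g_\phi(\sigma,\tau)=\sum_{s\in S_1}\sigma(s)\big[u_1(\phi(s),\tau)-u_1(s,\tau)\big]\in[-1,1].
\]
A \textbf{play} is a sequence of mixed profiles $(\sigma^t,\tau^t)_{t=1}^T$. Its (average swap) \textbf{regret} and its \textbf{average margin} are
\[
R=\max_\phi\frac1T\sum_{t=1}^T g_\phi(\sigma^t,\tau^t)\ \ge0
\qquad\text{and}\qquad
\bar D=\frac1T\sum_{t=1}^T D(\sigma^t).
\]
The maximum defining $R$ is attained by sending each $s$ that is used to a best response to the average of the $\tau^t$, weighted by $\sigma^t(s)$. Best responses are undominated. Hence, for plays that avoid player 1's dominated pure strategies, deleting those strategies from the game changes neither the regret nor, by \eqref{eq:witness}, the margins.

\paragraph{Learning} The learner knows $u_1$ and observes her opponent's past choices.

\begin{definition}
A \textbf{rule} with horizon $T$ specifies, for each $t\le T$, a mixed strategy $\sigma^t$ as a function of the opponent's earlier pure strategies $s_2^1,\ldots,s_2^{t-1}$. It \textbf{guarantees regret $\delta$} if the play $(\sigma^t,s_2^t)_{t=1}^T$ has $R\le\delta$ for every sequence $s_2^1,\ldots,s_2^T$. It is \textbf{undominated} if every $\sigma^t$ it specifies is undominated.
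\end{definition}

\noindent The strategy $\sigma^t$ accounts for all of the learner's randomization in period $t$, including any random choice of a forecast. So an opponent who knows the rule can work out $\sigma^t$, but not its realization. Remark \ref{rem:behavior} treats rules that also depend on the learner's own past realizations.

\paragraph{Computation} In computational statements, payoffs are rational, $|G|$ is the length of the description of $G$, and $1/\delta$ is a positive integer. A \textbf{procedure} is an algorithm that, given $G$ and $\delta$, chooses a horizon and computes, period by period, the probabilities $\sigma^t$ of a rule that guarantees regret $\delta$. It is \textbf{efficient} if its total running time over all periods is polynomial in $|G|$ and $1/\delta$.

We use two known facts about games with $m$ strategies per player.
\begin{enumerate}[label=(F\arabic*)]
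\item\label{F1} Finding a Nash equilibrium and finding a profile with gap at most $1/m$ are both PPAD-complete \citep{cdt2009}. In particular, a polynomial-time algorithm for the second problem gives one for the first.
\item\label{F2} Assume the Exponential Time Hypothesis for PPAD, namely that End-of-a-Line instances of size $\ell$ require time $2^{\tilde\Omega(\ell)}$. Then, for some constant $\varepsilon_0>0$, finding a profile with gap at most $\varepsilon_0$ requires time $m^{(\log m)^{1-o(1)}}$ \citep{rubinstein2016}.
\end{enumerate}

\section{Motivating example}\label{sec:example}

The following game is symmetric. Its strategies are numbered modulo 3, and $a(x,y)$ denotes the payoff from $x$ against $y$.

\begin{center}
\setlength{\extrarowheight}{2pt}
\begin{tabular}{c|c|c|c|}
\multicolumn{1}{c}{} & \multicolumn{1}{c}{$0$} & \multicolumn{1}{c}{$1$} & \multicolumn{1}{c}{$2$}\\ \cline{2-4}
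$0$ & $1,\ 1$ & $0,\ .5$ & $.5,\ 0$\\ \cline{2-4}
$1$ & $.5,\ 0$ & $1,\ 1$ & $0,\ .5$\\ \cline{2-4}
$2$ & $0,\ .5$ & $.5,\ 0$ & $1,\ 1$\\ \cline{2-4}
\end{tabular}
\end{center}

Suppose that, in period $t$, each player mixes equally between $t$ and $t+1$, and that $T$ is a multiple of 3. Conditional on playing $x$, a player faces $x$, $x+1$ and $x+2$ with frequencies $1/2$, $1/4$ and $1/4$. Against these frequencies, $x$ earns $5/8$, while $x+1$ earns $4/8$ and $x+2$ earns $3/8$. So regret is zero. Yet play never approaches a Nash equilibrium. Against the equal mixture of $0$ and $1$, that mixture earns $5/8$ and strategy $1$ earns $6/8$. The gap is $1/8$ in every period.

These mixtures are undominated. For instance, $0$ and $1$ are both best responses to the belief $(2/3,1/3,0)$. That belief is wrong, but the game offers no choice on which the error would show.

Now offer such a choice. Fix $h>0$ such that $1/h$ is an even integer. Along with $x$, each player names $k\in\{0,h,2h,\ldots,1\}$, a forecast of the probability that the opponent also plays $x$. Against $y$ she receives
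\begin{equation}\label{eq:symbet}
(1-h)\,a(x,y)+h\big[1-(k-\mathbf 1\{x=y\})^2\big].
\end{equation}
Let the players follow the same cycle, always naming $k=1/2$. Regret is still zero. Conditional on $x$, the forecast $1/2$ is correct. Changing $x$ loses at least $(1-h)/8$ on the first term of \eqref{eq:symbet} and gains at most $h/16$ on the second. It follows that each of the three strategies $(x,1/2)$ is a best response to a mixture of the three, so all of them survive iterated dominance.

The mixtures, however, can now be dominated. Take $h=.1$. Compare the equal mixture of $(0,.5)$ and $(1,.5)$ with the mixture that gives probability $.49$ to $(0,.5)$ and $.51$ to $(1,.4)$. The advantage of the latter is
\begin{align*}
.9\,(.01)(-.5)+.1\,(.51)(.09)&=.00009 &&\text{against $y=0$ and $y=2$,}\\
.9\,(.01)(1)+.1\,(.51)(-.11)&=.00339 &&\text{against $y=1$.}
\end{align*}
The reason is that a single belief justifying both forecasts must put probability near $1/2$ on each of $0$ and $1$. Under such a belief the player is unwilling to choose $0$.

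So the side bet turns a failure of Nash equilibrium into a dominated mixed strategy, although every pure strategy used remains rationalizable. The next two sections show that this is a general phenomenon.

\section{Main result}\label{sec:main}

An efficient procedure can easily avoid dominated pure strategies. (See Proposition \ref{pro:exist}.) The main theorem describes what it takes to avoid dominated mixed strategies.

\begin{theorem}\label{thm:main}
For the class of finite two-player games, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item\label{m:a} There is an efficient procedure whose rules are undominated.
\item\label{m:b} For some $\alpha>0$, there is an efficient procedure that, for every input $(G,\delta)$ and every sequence of the opponent's strategies, uses a $\delta$-undominated mixed strategy in at least a fraction $\alpha$ of the periods.
\item\label{m:c} A Nash equilibrium can be computed in polynomial time.
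\end{enumerate}
\end{theorem}

Thus, unless every problem in PPAD can be solved in polynomial time, any efficient procedure can be driven, in some game, to use strictly dominated mixed strategies in more than 99 percent of the periods.

Two corollaries accompany the theorem. The first concerns iterated dominance.

\begin{corollary}\label{cor:iterated}
Suppose that the opponent is confined to $S_2^\infty$. There is an efficient procedure whose mixed strategies lie in $\Delta(S_1^\infty)$. There is one whose mixed strategies lie in $\Sigma_1^\infty$ if and only if \ref{m:c} holds.
\end{corollary}

The second determines the cost of a fixed level of regret.

\begin{corollary}\label{cor:quasi}
An undominated rule that guarantees regret $\delta$ can be computed in total time $|G|^{O(\delta^{-2}\log|G|)}$. Under the Exponential Time Hypothesis for PPAD, there is a constant $\delta>0$ for which the task requires time $|G|^{(\log|G|)^{1-o(1)}}$.
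\end{corollary}

We first build undominated rules out of Nash equilibria, and then extract Nash equilibria from undominated rules.

\subsection{An auxiliary game}

Let $Q$ be a stochastic matrix on $S_1$, thought of as a random swap, and put
\[
c_Q(s,s_2)=\sum_{r\in S_1}Q(s,r)\,u_1(r,s_2)-u_1(s,s_2).
\]
Let $G[Q]$ be the game in which player 1 keeps the payoff $u_1$ and player 2 receives $c_Q$, rescaled to $[0,1]$. In $G[Q]$, player 2 wants to make the swap profitable.

\begin{lemma}\label{lem:aux}
If $(\sigma,\beta)$ is a Nash equilibrium of $G[Q]$, then $\sigma$ is undominated and $c_Q(\sigma,s_2)\le0$ for every $s_2\in S_2$.
\end{lemma}

\begin{proof}
Since $\sigma$ is a best response to $\beta$, it is undominated and $c_Q(\sigma,\beta)\le0$. Since $\beta$ is a best response to $\sigma$, we have $c_Q(\sigma,s_2)\le c_Q(\sigma,\beta)$.
\end{proof}

The standard way to achieve $c_Q(\sigma,\cdot)\le0$ is to take a stationary distribution of $Q$ \citep{stoltzlugosi2005,blummansour2007}. This gives part \ref{e:i} of the next proposition, which is known. Lemma \ref{lem:aux} replaces the stationary distribution with an equilibrium, in the spirit of defensive forecasting \citep{vovk2005} and forecast hedging \citep{fosterhart2021}.

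\begin{proposition}\label{pro:exist}
For every horizon $T\ge 8n\ln n/\delta^2$, regret $\delta$ is guaranteed by
\begin{enumerate}[label=(\roman*)]
\item\label{e:i} a rule that gives positive probability only to undominated pure strategies, and
\item\label{e:ii} an undominated rule.
\end{enumerate}
For $T=8n^2/\delta^2$, a rule as in \ref{e:i} is computed by an efficient procedure. A rule as in \ref{e:ii} can be computed in polynomial time given one call per period to an algorithm for two-player Nash equilibrium, or in time $|G|^{O(\delta^{-2}\log|G|)}$ without such calls.
\end{proposition}

\begin{proof}
Put $\lambda=\delta/2$. In period $t$, give the swap $\phi$ the weight $\exp\big(\lambda\sum_{j<t}g_\phi(\sigma^j,s_2^j)\big)$. Let $W^t$ be the total weight, so that $W^1=n^n$. If $\phi$ is drawn in proportion to its weight, the values $\phi(s)$ are independent, and $\phi(s)=r$ has probability
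\[
Q^t(s,r)\ \propto\ \exp\Big(\lambda\sum_{j<t}\sigma^j(s)\,u_1(r,s_2^j)\Big).
\]
The mean of $g_\phi$ is $c_{Q^t}$. Suppose that $\sigma^t$ is always chosen to satisfy
\begin{equation}\label{eq:hedge}
c_{Q^t}(\sigma^t,s_2)\le\delta/2\qquad\text{for all }s_2\in S_2.
\end{equation}
Gains lie in $[-1,1]$, so Hoeffding's lemma gives $W^{t+1}\le W^t\exp(\lambda\delta/2+\lambda^2/2)$. Since $\exp(\lambda TR)\le W^{T+1}$,
\[
R\le\frac{n\ln n}{\lambda T}+\frac\delta2+\frac\lambda2\le\delta.
\]

It remains to achieve \eqref{eq:hedge}. Compute a rational stochastic matrix $Q$, with $O(\log(2n/\delta))$ bits per entry, whose rows are within $\delta/4$ of those of $Q^t$ in the $\ell_1$ norm. Then $|c_Q-c_{Q^t}|\le\delta/4$, so it suffices to find $\sigma^t$ with $c_Q(\sigma^t,\cdot)\le\delta/4$. The rounding also prevents the lengths of the numbers from compounding across periods.

For \ref{e:i}, delete player 1's dominated pure strategies at the outset, and let $\sigma^t$ be a stationary distribution of $Q$. Then $c_Q(\sigma^t,\cdot)=0$, and all the steps take polynomial time.

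For \ref{e:ii}, take $\sigma^t$ from a Nash equilibrium of $G[Q]$ and apply Lemma \ref{lem:aux}.

To avoid computing an equilibrium, use sampling as in \citet{lmm2003}. Let $\sigma$ be as in Lemma \ref{lem:aux}, and let $\hat\sigma$ be the empirical distribution of $\ell=\lceil32\ln(2|S_2|)/\delta^2\rceil$ independent draws from $\sigma$. Its support is contained in that of $\sigma$, so it is undominated. By Hoeffding's inequality, $c_Q(\hat\sigma,s_2)>\delta/4$ has probability at most $\exp(-\ell\delta^2/32)\le1/(2|S_2|)$ for each $s_2$. Hence one of the at most $n^\ell$ possible empirical distributions is undominated and satisfies $c_Q(\hat\sigma,\cdot)\le\delta/4$. It can be found by checking each in turn.
\end{proof}

\subsection{Side bets}

Fix a target game $H$ with strategy sets $X$ and $Y$ and payoffs $a,b:X\times Y\to[0,1]$. Fix $h\le1/2$ with $1/h$ a positive integer, and let $\Lambda_h=\{0,h,2h,\ldots,1\}$. Define a game $G^h$ by $S_1=X\times\Lambda_h$, $S_2=Y$, and
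\[
u_1((x,k),y)=(1-h)\,a(x,y)+h\big[1-(k-b(x,y))^2\big],\qquad u_2((x,k),y)=b(x,y).
\]
So player 1 plays $H$ and makes a small bet on her opponent's payoff. Because the bet concerns one number, $G^h$ is larger than $H$ only by a factor of $1+1/h$ in her number of strategies.

Let $g_+$ be the gain of the swap that raises the forecast by one step, $(x,k)\mapsto(x,\min\{k+h,1\})$. Let $g_-$ be the gain of $(x,k)\mapsto(x,\max\{k-h,0\})$.

\begin{lemma}\label{lem:key}
Let $\sigma$ be a mixed strategy of player 1 in $G^h$, with marginal $z$ on $X$ and witness $\beta$. For all $x\in X$ and $y\in Y$,
\begin{align}
a(x,\beta)-a(z,\beta)&\le 2h+D(\sigma),\label{eq:one}\\
b(z,y)-b(z,\beta)&\le h+\frac{g_+(\sigma,y)+D(\sigma)}{2h^2}.\label{eq:two}
\end{align}
\end{lemma}

\begin{proof}
The payoff $u_1$ differs from $a$ by at most $h$, so \eqref{eq:one} follows from \eqref{eq:witness}.

For \eqref{eq:two}, we claim that every pure profile satisfies
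\begin{align}
g_+((x,k),y)&\ge h^2\big[2(b(x,y)-k)-h\big],\label{eq:up}\\
g_-((x,k),y)&\ge h^2\big[2(k-b(x,y))-h\big].\label{eq:down}
\end{align}
When the forecast moves, expanding the square gives equality. When it does not move ($k=1$ in \eqref{eq:up}, or $k=0$ in \eqref{eq:down}), the left side is zero and the right side is negative.

Take the expectation of \eqref{eq:up} under $(\sigma,y)$, take the expectation of \eqref{eq:down} under $(\sigma,\beta)$, and add. The expected forecast cancels, leaving
\[
g_+(\sigma,y)+g_-(\sigma,\beta)\ \ge\ 2h^2\big[b(z,y)-b(z,\beta)-h\big].
\]
Since $\beta$ is a witness, $g_-(\sigma,\beta)\le D(\sigma)$. This gives \eqref{eq:two}.
\end{proof}

The lemma says that a learner with small regret and small margins finds an approximate equilibrium of $H$ whenever her opponent best responds.

\begin{proposition}\label{pro:extract}
Let $(\sigma^t,y^t)_{t=1}^T$ be a play of $G^h$ in which each $y^t$ is a best response to $\sigma^t$. Let $z^t$ be the marginal of $\sigma^t$ on $X$, and let $\beta^t$ be a witness for $\sigma^t$. Then
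\[
\frac1T\sum_{t=1}^T\gap_H(z^t,\beta^t)\le 3h+\frac{R+\bar D}{h^2}.
\]
\end{proposition}

\begin{proof}
The gap is at most the sum of the two players' best gains. So it is at most the sum of the right sides of \eqref{eq:one} and \eqref{eq:two}, with $y=y^t$. Averaging gives the bound $3h+\bar D+(R+\bar D)/(2h^2)$. Finally, $1\le1/(2h^2)$.
\end{proof}

\subsection{Proof of the equivalence}

Proposition \ref{pro:extract} and \ref{F1} already show that \ref{m:a} implies \ref{m:c}. Under \ref{m:b}, the learner might use the dominated periods to cancel the regret from the others. We prevent this by letting the opponent lower the stakes in those periods.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Proposition \ref{pro:exist} shows that \ref{m:c} implies \ref{m:a}, and clearly \ref{m:a} implies \ref{m:b}. Assume \ref{m:b}. Let $H$ have $m$ strategies per player, and let $1/h$ be the least integer that is at least $\max\{4m,1/\alpha\}$. By \ref{F1}, it suffices to find, in polynomial time, a profile of $H$ with gap at most $4h$.

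Fix $y_0\in Y$. Form $\hat G$ from $G^h$ by giving player 2 one more strategy $\circ$, with
\[
u_1(s,\circ)=h^2\,u_1(s,y_0)\qquad\text{for all }s\in S_1,
\]
and by setting all of player 2's payoffs to zero. Write $D$ for margins in $G^h$ and $\hat D$ for margins in $\hat G$. A mixture that improves on $\sigma$ by at least $D(\sigma)$ against every $y\in Y$ improves on it by at least $h^2D(\sigma)$ against $\circ$. Hence $\hat D\ge h^2D$.

Run the procedure on $\hat G$ with $\delta=h^5$. In period $t$, compute the marginal $z^t$, the margin $D(\sigma^t)$, and a witness $\beta^t\in\Delta(Y)$ for $\sigma^t$ in $G^h$. Call the period \emph{active} if $D(\sigma^t)\le h^3$. In an active period, reply with some $y^t$ that maximizes $b(z^t,\cdot)$. In any other period, reply with $\circ$. The whole simulation takes polynomial time. A period with $\hat D(\sigma^t)\le\delta$ is active, so there are at least $\alpha T\ge hT$ active periods.

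We claim that $\gap_H(z^t,\beta^t)\le4h$ in some active period. Suppose not. By \eqref{eq:one}, player 1's best gain in an active period is at most $2h+h^3\le4h$. So player 2's best gain exceeds $4h$, and \eqref{eq:two} gives
\[
g_+(\sigma^t,y^t)>2h^2\cdot3h-h^3=5h^3.
\]
In any other period, \eqref{eq:up} gives $g_+(\sigma^t,\circ)=h^2g_+(\sigma^t,y_0)\ge-3h^4$. Therefore
\begin{equation}\label{eq:contra}
R>h\cdot5h^3-3h^4=2h^4>\delta,
\end{equation}
contrary to the guarantee. So computing $\gap_H(z^t,\beta^t)$ in each period finds the desired profile.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iterated}]
The restriction $G^\infty$ of $G$ to $S_1^\infty\times S_2^\infty$ can be computed in polynomial time by linear programming. Every pure best response in $G$ to a belief in $\Delta(S_2^\infty)$ lies in $S_1^\infty$. This has two consequences. First, a play of $G^\infty$ has the same regret in $G^\infty$ as in $G$. Second, an undominated mixed strategy of $G^\infty$ is a best response in $G$ to such a belief, and so lies in $\Sigma_1^\infty$ by the result of \citet{ef2026} quoted above. Applying Proposition \ref{pro:exist} to $G^\infty$ now gives the first claim and the ``if'' part of the second.

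For ``only if,'' note that $S_2^\infty=S_2$ in $\hat G$, and that every member of $\Sigma_1^\infty$ is undominated. So the preceding proof applies with $\alpha=1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:quasi}]
The upper bound is part of Proposition \ref{pro:exist}. For the lower bound, take a rational $\varepsilon_0$ as in \ref{F2}. Round the payoffs of $H$ down to multiples of $\varepsilon_0/4$, which changes gaps by at most $\varepsilon_0/2$. Run the reduction above with $\alpha=1$ and a fixed $h\le\min\{1/2,\varepsilon_0/8\}$. Then $\delta=h^5$ is a constant and $|\hat G|=O(m^2)$. The reduction finds a profile with gap at most $\varepsilon_0$, in time polynomial in $m$ and the running time of the procedure. The claim follows from \ref{F2}.
\end{proof}

\begin{remark}
Deleting player 1's dominated pure strategies from $\hat G$ affects neither regret nor margins. So Theorem \ref{thm:main} also holds when \ref{m:a} and \ref{m:b} are required only in games with no dominated pure strategy. In those games the pure procedure does nothing, and the mixed procedure consists of at most the one extra round.
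\end{remark}

\begin{remark}\label{rem:behavior}
The reduction works path by path. Suppose that $\sigma^t$ may also depend on the learner's own past realizations, so that a rule is a general behavior strategy of the repeated game. Suppose that only $\E[R]\le\delta$ is guaranteed, against every strategy of the opponent, and that the fraction in \ref{m:b} is attained on every path. By \eqref{eq:contra} and Markov's inequality, the simulation fails with probability at most $h/2$. So it gives a randomized polynomial-time algorithm for Nash equilibrium. The argument does require that the conditional probabilities $\sigma^t$ be computable from the observed history.
\end{remark}

\section{Self-play}\label{sec:selfplay}

Proposition \ref{pro:extract} uses an opponent who best responds. We now show that Nash play also emerges when the learner faces others like herself.

Let $H$ be a symmetric two-player game with strategy set $X$, where $|X|=m$, and payoff $a:X\times X\to[0,1]$. Fix $h$ as above. Let $H^h$ be the symmetric game with strategy set $X\times\Lambda_h$ and payoffs \eqref{eq:symbet}. It arises from $H$ by duplicating strategies and moving payoffs by at most $h$.

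\begin{theorem}\label{thm:selfplay}
Let $(\sigma^t,\sigma^t)_{t=1}^T$ be a symmetric play of $H^h$ with $R\le h^3$ and $\bar D\le h^3$. Let $z^t$ be the marginal of $\sigma^t$ on $X$. Then
\[
\frac1T\sum_{t=1}^T\gap_H(z^t,z^t)\le7\,(mh)^{1/4}.
\]
\end{theorem}

For any $\varepsilon>0$, a small enough $h$ makes the bound at most $\varepsilon^2$. The gap is then at most $\varepsilon$ in all but a fraction $\varepsilon$ of the periods.

The example of Section \ref{sec:example} shows that the conclusion fails if the condition on $\bar D$ is replaced by rationalizability of every pure strategy used. It also shows that the side bets cannot be omitted. In general, symmetric play without swap regret yields only an exchangeable equilibrium, in the sense of \citet{stein2013}. For almost all symmetric \emph{zero-sum} games, \citet{leme2024} show that identical no-swap-regret learners are close to Nash equilibrium in most periods. Theorem \ref{thm:selfplay} adds a rationality condition and side bets, and covers every symmetric game.

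\begin{proof}[Proof of Theorem \ref{thm:selfplay}]
Let $p^t$ be the marginal on $X$ of a witness for $\sigma^t$. We show that $p^t$ is close to $z^t$ on average.

Against an opponent whose marginal on $X$ is $p$, replacing $(x,k)$ with $(x,k')$ gains
\begin{equation}\label{eq:score}
h\big[(k-p(x))^2-(k'-p(x))^2\big].
\end{equation}
Draw $t$ uniformly, and then draw $(x,k)$ from $\sigma^t$. Define the random variables
\[
P=p^t(x),\qquad Z=z^t(x),\qquad \bar Z=\E[Z\mid x,k].
\]
Note that $Z>0$. Also $\E[1/Z]\le m$, since this expectation is the average size of the support of $z^t$.

First move each forecast in $\sigma^t$ to a point of $\Lambda_h$ nearest to $p^t(x)$. Against the witness, this gains at most $D(\sigma^t)$. So \eqref{eq:score} gives
\[
\E(k-P)^2\le h^2/4+\bar D/h\le5h^2/4.
\]
Next consider the swap that sends $(x,k)$ to $(x,k')$, where $k'$ is a point of $\Lambda_h$ nearest to $\bar Z$. Both $k$ and $k'$ are functions of $(x,k)$, so its average gain is
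\[
h\,\E\big[(k-Z)^2-(k'-Z)^2\big]=h\,\E\big[(k-\bar Z)^2-(k'-\bar Z)^2\big].
\]
This is at most $R$, and hence $\E(k-\bar Z)^2\le5h^2/4$. Together, the two estimates give $\E|P-\bar Z|\le\sqrt5\,h$.

So far, beliefs are known to be right only after averaging over periods. Convexity removes the averaging. By Jensen's inequality, $\E[Z^{-1/2}\mid x,k]\ge\bar Z^{-1/2}$, and so $\E\sqrt{\bar Z/Z}\ge1$. Using $|\sqrt P-\sqrt{\bar Z}|\le\sqrt{|P-\bar Z|}$ and the Cauchy--Schwarz inequality,
\[
\frac1T\sum_{t=1}^T\sum_{x\in X}\sqrt{p^t(x)z^t(x)}
=\E\sqrt{P/Z}
\ \ge\ 1-\sqrt{\E|P-\bar Z|\cdot\E[1/Z]}
\ \ge\ 1-(\sqrt5\,mh)^{1/2}.
\]
Any $p,z\in\Delta(X)$ satisfy $\|p-z\|_1^2\le8\big(1-\sum_x\sqrt{p(x)z(x)}\big)$, again by Cauchy--Schwarz. Therefore
\[
\frac1T\sum_{t=1}^T\|p^t-z^t\|_1\le\sqrt8\,(\sqrt5\,mh)^{1/4}\le4\,(mh)^{1/4}.
\]

As in \eqref{eq:one}, $a(x,p^t)-a(z^t,p^t)\le2h+D(\sigma^t)$ for every $x$. Hence
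\[
\gap_H(z^t,z^t)\le2h+D(\sigma^t)+\|p^t-z^t\|_1.
\]
Averaging, and using $2h+h^3\le3(mh)^{1/4}$, completes the proof.
\end{proof}

Symmetric play arises naturally in a population whose members follow a common rule and consult a common record. In period $t$, everyone uses $\sigma^t$. One draw $s^t$ from $\sigma^t$ is then made public, and everyone supplies it to the rule as the opponent's strategy.

\begin{corollary}
Suppose that such a population plays $H^h$ with any undominated rule that has horizon $T$ and guarantees regret $h^3/2$. Let $n=m(1+1/h)$. The bound of Theorem \ref{thm:selfplay} holds with probability at least $1-n^n\exp(-Th^6/8)$.
\end{corollary}

\begin{proof}
For each swap $\phi$, the terms $g_\phi(\sigma^t,\sigma^t)-g_\phi(\sigma^t,s^t)$ are martingale differences. Given the past, each lies in an interval of length 2. By the Azuma--Hoeffding inequality, their average exceeds $h^3/2$ with probability at most $\exp(-Th^6/8)$. If this happens for none of the $n^n$ swaps, the symmetric play has $R\le h^3$ and $\bar D=0$.
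\end{proof}

\noindent By Proposition \ref{pro:exist}, such rules exist for all large $T$.

\section{The number of periods}\label{sec:periods}

Avoiding dominated mixed strategies is costly even when computation is free.

\begin{theorem}\label{thm:periods}
For each integer $d\ge2$ there is $c_d>0$ with the following property. There are games with $|S_2|=2d$ and arbitrarily large $n=|S_1|$ in which no undominated rule with horizon $T\le c_d\,n^{1-1/d}$ guarantees regret $1/3$.
\end{theorem}

By Proposition \ref{pro:exist}, a horizon of order $n\log n$ always suffices. So, over all games, the worst-case exponent of $n$ is exactly one.

The picture is very different if only dominated pure strategies are excluded. After these are deleted, the algorithms of \citet{dagan2024} and \citet{peng2024} guarantee any fixed regret with horizon $(\log n)^{O(1)}$. When $|S_2|=2d$, the horizon need not depend on $n$ at all. To see this, cover the space $[0,1]^{2d}$ of payoff vectors by $\lceil2/\delta\rceil^{2d}$ cubes of side $\delta/2$. Keep one undominated pure strategy from each cube that contains one, and apply Proposition \ref{pro:exist}\ref{e:i} to the strategies kept, with $\delta/2$ in place of $\delta$.

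The proof of Theorem \ref{thm:periods} forces the learner to search for a hidden fixed point. It uses the next lemma, which is proved in the Appendix. Let $e_1,\ldots,e_d$ be the standard basis of $\R^d$, and let $\mathcal E=\{\pm e_1,\ldots,\pm e_d\}$.

\begin{lemma}\label{lem:field}
For each $d\ge2$ there is a positive integer $L$ with the following property. Let $J\ge3$ be an integer, let $T<J^{d-1}/(d\,2^{d+1})$, and let points $q^1,\ldots,q^T\in\R^d$ be presented one at a time. One can build a partial map $F$ from $\R^d$ to the unit sphere, extending it after each point and never revising a value, so that:
\begin{enumerate}[label=(\roman*)]
\item\label{f:i} Once $q^t$ has been handled, $F(w)$ is defined and $\|F(w)-F(q^t)\|_2<1/\sqrt d$ for every $w$ with $\|w-q^t\|_\infty\le1/L$.
\item\label{f:ii} If $F(w)$ is defined, $e\in\mathcal E$ and $\ip{F(w)}{e}>0$, then $\ip{w}{e}\le J$.
\end{enumerate}
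\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:periods}]
Take $L$ from Lemma \ref{lem:field}, fix $J\ge3$, and put $N=8LJ$. Let $S_1=\{-N,\ldots,N\}^d$ and $S_2=\mathcal E$, and define
\[
u_1(s,e)=\frac1{17}\Big(9+\frac{8\ip{s}{e}}{N}-\frac{\|s\|_2^2}{dN^2}\Big)\in[0,1].
\]
Here $n\le(17LJ)^d$. So, with $c_d=(17L)^{1-d}/(d\,2^{d+2})$, every $T\le c_d\,n^{1-1/d}$ satisfies the hypothesis of the lemma.

Under any belief, the expected payoff is a sum of strictly concave functions of the separate coordinates of $s$. Each of these is maximized on $\{-N,\ldots,N\}$ at one integer or at two consecutive integers. Hence any two points in the support of an undominated mixed strategy differ by at most 1 in every coordinate.

Fix an undominated rule. In period $t$, pick $s^t$ in the support of $\sigma^t$ and present $q^t=s^t/L$ to the construction of the lemma. Since $F(q^t)$ is a unit vector, some $e^t\in\mathcal E$ has $\ip{F(q^t)}{e^t}\ge1/\sqrt d$. Let the opponent play $e^t$. By \ref{f:i} and then \ref{f:ii}, every $s$ in the support of $\sigma^t$ satisfies
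\[
\ip{F(s/L)}{e^t}>0\qquad\text{and}\qquad\ip{s}{e^t}\le LJ=N/8.
\]

After period $T$, define a swap $\phi$. If $F(s/L)$ is defined, let the $j$th coordinate of $\phi(s)$ be $N$ when the $j$th coordinate of $F(s/L)$ is positive, and $-N$ otherwise. If $F(s/L)$ is undefined, let $\phi(s)=s$. For every $t$ and every $s$ in the support of $\sigma^t$, we have $\ip{\phi(s)}{e^t}=N$, and so
\[
u_1(\phi(s),e^t)-u_1(s,e^t)\ge\frac{8-1-1}{17}=\frac6{17}.
\]
Thus $R\ge6/17>1/3$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aumann(1974)]{aumann1974}
Aumann, R.~J. 1974. ``Subjectivity and Correlation in Randomized Strategies.'' \emph{Journal of Mathematical Economics} 1:67--96.

\bibitem[Blum and Mansour(2007)]{blummansour2007}
Blum, A. and Y.~Mansour. 2007. ``From External to Internal Regret.'' \emph{Journal of Machine Learning Research} 8:1307--1324.

\bibitem[Chen and Deng(2008)]{chendeng2008}
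Chen, X. and X.~Deng. 2008. ``Matching Algorithmic Bounds for Finding a Brouwer Fixed Point.'' \emph{Journal of the ACM} 55(3).

\bibitem[Chen et~al.(2009)]{cdt2009}
Chen, X., X.~Deng and S.-H. Teng. 2009. ``Settling the Complexity of Computing Two-Player Nash Equilibria.'' \emph{Journal of the ACM} 56(3).

\bibitem[Dagan et~al.(2024)]{dagan2024}
Dagan, Y., C.~Daskalakis, M.~Fishelson and N.~Golowich. 2024. ``From External to Swap Regret 2.0: An Efficient Reduction for Large Action Spaces.'' In \emph{Proceedings of STOC}.

\bibitem[Daskalakis et~al.(2009)]{dgp2009}
Daskalakis, C., P.~W. Goldberg and C.~H. Papadimitriou. 2009. ``The Complexity of Computing a Nash Equilibrium.'' \emph{SIAM Journal on Computing} 39:195--259.

\bibitem[Echenique and Friedenberg(2026)]{ef2026}
Echenique, F. and A.~Friedenberg. 2026. ``Iterated Elimination of Dominated Mixed Strategies.'' arXiv:2611.05705.

\bibitem[Foster and Hart(2018)]{fosterhart2018}
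Foster, D.~P. and S.~Hart. 2018. ``Smooth Calibration, Leaky Forecasts, Finite Recall, and Nash Dynamics.'' \emph{Games and Economic Behavior} 109:271--293.

\bibitem[Foster and Hart(2021)]{fosterhart2021}
Foster, D.~P. and S.~Hart. 2021. ``Forecast Hedging and Calibration.'' \emph{Journal of Political Economy} 129:3447--3490.

\bibitem[Foster and Vohra(1997)]{fostervohra1997}
Foster, D.~P. and R.~V. Vohra. 1997. ``Calibrated Learning and Correlated Equilibrium.'' \emph{Games and Economic Behavior} 21:40--55.

\bibitem[Hart and Mas-Colell(2000)]{hartmascolell2000}
Hart, S. and A.~Mas-Colell. 2000. ``A Simple Adaptive Procedure Leading to Correlated Equilibrium.'' \emph{Econometrica} 68:1127--1150.

\bibitem[Hatcher(2002)]{hatcher2002}
Hatcher, A. 2002. \emph{Algebraic Topology}. Cambridge University Press.

\bibitem[Hazan and Kakade(2012)]{hazankakade2012}
Hazan, E. and S.~M. Kakade. 2012. ``(Weak) Calibration Is Computationally Hard.'' In \emph{Proceedings of COLT}. arXiv:1202.4478.

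\bibitem[Hirsch et~al.(1989)]{hpv1989}
Hirsch, M.~D., C.~H. Papadimitriou and S.~A. Vavasis. 1989. ``Exponential Lower Bounds for Finding Brouwer Fixed Points.'' \emph{Journal of Complexity} 5:379--416.

\bibitem[Kakade and Foster(2008)]{kakadefoster2008}
Kakade, S.~M. and D.~P. Foster. 2008. ``Deterministic Calibration and Nash Equilibrium.'' \emph{Journal of Computer and System Sciences} 74:115--130.

\bibitem[Lipton et~al.(2003)]{lmm2003}
Lipton, R.~J., E.~Markakis and A.~Mehta. 2003. ``Playing Large Games Using Simple Strategies.'' In \emph{Proceedings of EC}.

\bibitem[Llewellyn et~al.(1989)]{ltt1989}
Llewellyn, D.~C., C.~Tovey and M.~Trick. 1989. ``Local Optimization on Graphs.'' \emph{Discrete Applied Mathematics} 23:157--178.

\bibitem[Noarov et~al.(2023)]{noarov2023}
Noarov, G., R.~Ramalingam, A.~Roth and S.~Xie. 2023. ``High-Dimensional Prediction for Sequential Decision Making.'' arXiv:2310.17651.

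\bibitem[Paes Leme et~al.(2024)]{leme2024}
Paes Leme, R., G.~Piliouras and J.~Schneider. 2024. ``Convergence of No-Swap-Regret Dynamics in Self-Play.'' In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Pearce(1984)]{pearce1984}
Pearce, D.~G. 1984. ``Rationalizable Strategic Behavior and the Problem of Perfection.'' \emph{Econometrica} 52:1029--1050.

\bibitem[Peng and Rubinstein(2024)]{peng2024}
Peng, B. and A.~Rubinstein. 2024. ``Fast Swap Regret Minimization and Applications to Approximate Correlated Equilibria.'' In \emph{Proceedings of STOC}.

\bibitem[Rubinstein(2016)]{rubinstein2016}
Rubinstein, A. 2016. ``Settling the Complexity of Computing Approximate Two-Player Nash Equilibria.'' In \emph{Proceedings of FOCS}.

\bibitem[Stein et~al.(2013)]{stein2013}
Stein, N.~D., A.~Ozdaglar and P.~A. Parrilo. 2013. ``Exchangeable Equilibria, Part I: Symmetric Bimatrix Games.'' Preprint.

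\bibitem[Stoltz and Lugosi(2005)]{stoltzlugosi2005}
Stoltz, G. and G.~Lugosi. 2005. ``Internal Regret in On-Line Portfolio Selection.'' \emph{Machine Learning} 59:125--159.

\bibitem[Vovk et~al.(2005)]{vovk2005}
Vovk, V., A.~Takemura and G.~Shafer. 2005. ``Defensive Forecasting.'' In \emph{Proceedings of AISTATS}.

\end{thebibliography}

\newpage
\appendix

\section{Appendix}

This appendix proves Lemma \ref{lem:field}. Hiding a fixed point at the end of a long path is an idea of \citet{hpv1989}, and query lower bounds with exponent $d-1$ are due to \citet{chendeng2008}. An adversary who retreats into the largest unexplored component appears in \citet{ltt1989}. We give a direct construction because we need property \ref{f:ii}.

Let $B=\{0,\ldots,J-1\}^d$. Two lattice points are adjacent if their difference lies in $\mathcal E$.

\begin{lemma}\label{lem:giant}
If $A\subseteq B$ and $|A|<J^{d-1}/(2d)$, then $B\setminus A$ has a connected component with more than $J^d/2$ points.
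\end{lemma}

\begin{proof}
Join each ordered pair $(v,v')\in B^2$ by the path that corrects the coordinates in the order $1,\ldots,d$. If this path visits a given point while correcting coordinate $j$, then the first $j-1$ coordinates of $v'$ and the last $d-j$ coordinates of $v$ are determined. So each point lies on at most $dJ^{d+1}$ of the $J^{2d}$ paths, and more than half of the paths avoid $A$. Hence some $v$ is joined within $B\setminus A$ to more than $J^d/2$ points.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:field}]
Identify $v\in\mathbb Z^d$ with the \emph{cell} $v+[-1/2,1/2]^d$. Call the cell \emph{upper} if $v_d\ge0$. The other cells make up the half-space $\Pi=\{w\in\R^d:w_d\le-1/2\}$.

\medskip\noindent\emph{The half-space.} For $w=(y,w_d)\in\Pi$, where $y\in\R^{d-1}$, put
\[
\theta=\min\Big\{2\pi\|y\|_2,\ \max\Big\{\frac\pi2,\ \pi+w_d+\frac12\Big\}\Big\},
\qquad
F(w)=\Big(-\sin\theta\,\frac{y}{\|y\|_2},\ \cos\theta\Big),
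\]
with $F(w)=e_d$ when $y=0$. This map is Lipschitz where $\|y\|_2\ge1/8$, and it is a continuous function of $y$ alone where $\|y\|_2\le1/4$. So it is uniformly continuous.

Write $\psi(y)=F(y,-1/2)$. Then $\psi(y)=-e_d$ when $\|y\|_2\ge1/2$, and $\psi$ maps the open ball of radius $1/2$ homeomorphically onto the sphere with $-e_d$ removed.

\medskip\noindent\emph{Paths of cells.} We will grow a simple path of adjacent cells $v^{-1},v^0,v^1,\ldots$, where $v^{-1}=-e_d$, $v^0=0$, and all later cells are in $B$. For each $e\in\mathcal E$, fix a signed permutation matrix $O_e$ with determinant 1 and $O_ee_d=e$, taking $O_{e_d}$ to be the identity. If the path steps from $v$ to $v+e$, prescribe $F$ on the common facet by
\[
F\big(v+e/2+O_e(y,0)\big)=\psi(y),\qquad y\in[-1/2,1/2]^{d-1}.
\]
On facets of upper cells that the path does not cross, the prescribed value is $-e_d$. All these prescriptions equal $-e_d$ on the relative boundary of the facet, and they agree with $F$ on $\Pi$. An upper cell that is not on the path is filled with the constant $-e_d$.

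Consider a cell that the path enters in direction $e$ and leaves in direction $e'\neq-e$. The prescriptions give a continuous map from its boundary to the sphere. The value $e_d$ has exactly two preimages, the centers of the entry and exit facets, and the map is a local homeomorphism at both. The direction $e$ is the inward normal of the entry facet, while $e'$ is the outward normal of the exit facet. Since $O_e$ and $O_{e'}$ both have determinant 1, the two local degrees have opposite signs. So the boundary map has degree zero. By Hopf's theorem, a map of degree zero between spheres of the same dimension is null-homotopic \citep[Proposition 2.30 and Corollary 4.25]{hatcher2002}. The boundary map therefore extends to a continuous map from the whole cell to the sphere. Fix one extension for each pair $(e,e')$, and fill every such cell with a translate of it.

\medskip\noindent\emph{The constant $L$.} Up to translation, only finitely many maps have been introduced: the map on $\Pi$, the constant map, and the extensions. Each is uniformly continuous, and none depends on $J$. Choose an integer $L\ge4$ such that each of them varies by less than $1/((d+1)\sqrt d)$, in Euclidean norm, between any two points of its domain at sup-distance at most $1/L$.

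\medskip\noindent\emph{Extending $F$.} We maintain a connected set $U\subseteq B$ of \emph{free} cells, and a path whose last cell, the \emph{head}, is its only free cell. The map $F$ is defined on $\Pi$ and on all upper cells that are not free, as described above. Initially $U=B$ and the path is $v^{-1},v^0$.

To \emph{close} a free cell $v$, let $U'$ be a largest component of $U\setminus\{v\}$. If the head is not in $U'$, prolong the path along a shortest route within $U$ from the head to $U'$. The path stays simple, and only its new head lies in $U'$. Fill the cells of $U\setminus U'$, and replace $U$ with $U'$. Each newly crossed facet lies between two cells that were free, so no earlier value of $F$ changes.

When $q^t$ is presented, close free cells that meet $q^t+[-1/4,1/4]^d$, one at a time, until none remains. This takes at most $2^d$ closings. So the set $A$ of cells closed so far always has $|A|\le2^dT<J^{d-1}/(2d)$.

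We check by induction that $U$ is always the component of $B\setminus A$ with more than $J^d/2$ cells. This is true at the start. When $v$ is closed, Lemma \ref{lem:giant} gives a component of $B\setminus(A\cup\{v\})$ with more than $J^d/2$ cells. It meets $U$, so it is contained in $U$, and it is the largest component of $U\setminus\{v\}$. In particular, every closing can be carried out.

\medskip\noindent\emph{Part \ref{f:i}.} Once $q^t$ has been handled, no free cell meets $q^t+[-1/4,1/4]^d$. Let $\|w-q^t\|_\infty\le1/L$. The segment from $q^t$ to $w$ splits into at most $d+1$ pieces, each inside a single cell on which $F$ is defined. By the choice of $L$, we get $\|F(w)-F(q^t)\|_2<1/\sqrt d$.

\medskip\noindent\emph{Part \ref{f:ii}.} Suppose $\ip{F(w)}{e}>0$. If $w$ lies in a cell of $B$, then $\ip{w}{e}\le J$. If $w$ lies in another upper cell, then $F(w)=-e_d$, so $e=-e_d$ and $\ip{w}{e}\le1/2$. Finally, let $w\in\Pi$. If $e=\pm e_j$ with $j<d$, the formula for $F$ gives $\ip{w}{e}<0$. If $e=e_d$, then $\ip{w}{e}=w_d<0$. If $e=-e_d$, then $\theta>\pi/2$, and so $\ip{w}{e}=-w_d<(\pi+1)/2<3\le J$.
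\end{proof}

\end{document}
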